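\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amssymb,amsthm,bm,algorithm,algorithmic,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}\newcommand{\z}{\bm z}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\w}{\bm w}
\newcommand{\g}{\bm g}\newcommand{\e}{\bm e}\newcommand{\h}{\bm h}
\newcommand{\q}{\bm q}\newcommand{\bc}{\bm c}\newcommand{\bd}{\bm d}
\newcommand{\bxi}{\bm\xi}\newcommand{\bze}{\bm\zeta}\newcommand{\bde}{\bm\delta}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\U}{\mathcal U}
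\newcommand{\R}{\mathbb R}\newcommand{\mO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Adaptive Double Smoothing: Universality at No Loss of Rate\\ for Smooth Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest methods for smooth minimax problems must be told which player, if any, has a convex or a Kurdyka-\L{}ojasiewicz (K\L{}) objective. Zheng, So, and Li proposed a universal method that does without this information, with stated complexity $\mO(\epsilon^{-4})$ in general and $\mO(\epsilon^{-2})$ for convex-concave problems. We give a method, Adaptive Double Smoothing (ADS), that is told neither the structure nor any constant of the objective. It needs $\mO(\epsilon^{-1})$ oracle calls on convex-concave problems, $\mO(\epsilon^{-5/2})$ on nonconvex-concave and convex-nonconcave problems, and $\mO(\epsilon^{-\max\{2,4\theta\}})$ under a K\L{} condition with exponent $\theta$ on either side. These are the best rates known for specialized methods, with no extra logarithm. They follow from one instance-dependent bound, which also gives new rates. In particular, if one player is convex and the other is K\L{} with $\theta\in(1/2,1]$, then ADS finds a global $\epsilon$-saddle point in $\tilde\mO(\epsilon^{-(5/2-1/\theta)})$ calls. Finally, a two-dimensional example shows that the earlier universal guarantee fails for the symmetric step sizes prescribed in its proof.
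\end{abstract}

\noindent\textbf{Keywords:} Minimax Optimization, Universal Methods, Oracle Complexity

\section{Introduction}\label{sec:intro}
We consider the problem
\begin{equation}\label{eq:prob}
\min_{\x\in\X}\max_{\y\in\Y} f(\x,\y), \tag{P}
\end{equation}
in which $\X\subseteq\R^n$ and $\Y\subseteq\R^d$ are nonempty, convex, and compact, and $f$ has a Lipschitz gradient. Such problems arise in adversarial training, robust optimization, and reinforcement learning, where the structure of $f$ is often hard to verify.

Much is known when the structure is given. For convex-concave (C-C) problems the optimal complexity is $\Theta(\epsilon^{-1})$ \citep{nem,yoon,ouyang}. For nonconvex-concave (NC-C) problems, and by symmetry for convex-nonconcave (C-NC) ones, \citet{lin} and \citet{ostrovskii} find a game stationary point in $\tilde\mO(\epsilon^{-5/2})$ calls. The logarithms were recently removed by \citet{pzl}, \citet{ke}, and \citet{zxs}. The first of these papers also proves a matching lower bound when $\X$ may be unbounded, and the second gives a parameter-free method. If one player satisfies a K\L{} inequality with exponent $\theta$ (NC-K\L{} or K\L{}-NC), the best known bound is $\mO(\epsilon^{-\max\{2,4\theta\}})$ \citep{lzs,dsgda}. For $\theta=1/2$, the Polyak-\L{}ojasiewicz (P\L{}) case, see also \citet{yang} and the lower bound of \citet{panli}.

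\citet{source} asked for a single method for all five classes. They distinguish \emph{universal applicability}, or convergence without knowledge of the class, from \emph{optimal achievability}, or attaining the best rate once the class is known. Their main result (Theorem 2.1) states that their method DS-OGDA, with one symmetric set of parameters, has complexity $\mO(\epsilon^{-4})$ on all five classes and $\mO(\epsilon^{-2})$ on C-C problems. Better rates require retuning. In convex minimization, by contrast, universal methods reach the tuned rates automatically \citep{nesterov}.

Our method, Adaptive Double Smoothing (ADS), does this for Problem~\eqref{eq:prob}. It uses the doubly smoothed function of \citet{dsgda}, which extends the smoothing of \citet{sgda}. ADS holds two hypotheses about each player: a bound on its nonconvexity, and a P\L{} inequality above a given resolution. The hypotheses determine the smoothing weights and decide which player \emph{leads}, that is, moves slowly. A round of the method either halves the stationarity tolerance or finds two points that refute one specific hypothesis. Only that hypothesis is then weakened. This extends the ``convex until proven guilty'' principle of \citet{carmon} to two players and to gradient dominance. The closest minimax method is that of \citet{ke}, which backtracks on a primal curvature inequality but assumes dual concavity.

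Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Given only a bound on the diameter of the feasible set, ADS attains the best known rate in each of the five classes, with no logarithmic loss. It needs no horizon, and the guarantee holds for its current output.
\item If one player is convex and the other is K\L{} (C-K\L{} or K\L{}-C) with $\theta\in(1/2,1]$, the same method has complexity $\tilde\mO(\epsilon^{-(5/2-1/\theta)})$, and its output is an approximate global saddle point. The best earlier bound that we know of is the smaller of the two one-sided bounds. Up to logarithms, we improve it by a factor of at least $\epsilon^{-1}$.
\item ADS also adapts to the amount of nonconvexity. Its bound interpolates between the C-C and NC-C rates. For a dual player with P\L{} constant $m$ and weak concavity modulus $\rho_y$, it replaces the condition number $L/m$ by $\sqrt{L(m+\rho_y)}/m$.
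\item With the symmetric parameters prescribed by \citet{source}, DS-OGDA stays away from stationarity on a quadratic NC-C problem in two variables.
\end{enumerate}

Since game stationarity can be checked, the rates in (i) alone could also be approached by interleaving specialized methods and searching over their parameters. Such a portfolio only inherits the guarantees of its members, so it gives neither (ii) nor the P\L{} bound in (iii). We note two limitations. ADS has nested loops and uses function values, whereas DS-OGDA is a single-loop gradient method. Also, we do not prove that the new rates in (ii) and (iii) are optimal.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
Setting & \shortstack{Universal bound\\ stated for DS-OGDA} & \shortstack{Best known bound,\\ structure given} & \shortstack{ADS,\\ structure unknown}\\
\midrule
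C-C & $\epsilon^{-2}$ $^\star$ & $\epsilon^{-1}$ $^\star$ & $\epsilon^{-1}$ $^\star$\\
NC-C, C-NC & $\epsilon^{-4}$ & $\epsilon^{-5/2}$ & $\epsilon^{-5/2}$\\
NC-K\L{}, K\L{}-NC & $\epsilon^{-4}$ & $\epsilon^{-\max\{2,4\theta\}}$ & $\epsilon^{-\max\{2,4\theta\}}$\\
C-K\L{}, K\L{}-C ($\theta>1/2$) & $\epsilon^{-4}$ & $\epsilon^{-\min\{5/2,4\theta\}}$ & $\epsilon^{-(5/2-1/\theta)}\log^2\frac1\epsilon$ $^\star$\\
NC-P\L{}, $\rho_y$-weakly concave & $\epsilon^{-4}$ & $\frac Lm\,\epsilon^{-2}$ & $\frac{\sqrt{L(m+\rho_y)}}{m}\,\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Orders of oracle complexity. Unmarked bounds are for game stationary points, and bounds marked $\star$ hold for saddle points.}
\end{table}

\noindent\textbf{Notation.}
We write $\U=\X\times\Y$ and $\bu=(\x,\y)$. The players are indexed by $i\in\{x,y\}$, and $\g_i$ is the block of a vector $\g\in\R^{n+d}$ that belongs to player $i$. The normal cone is $N_\U$, the projection is $\proj_\U$, and $G=(\nabla_{\x}f,-\nabla_{\y}f)$. To \emph{swap the players} is to replace $f$ by $(\y,\x)\mapsto-f(\x,\y)$. An oracle call returns $f$ and $\nabla f$ at a point of $\U$. We write $a_+=\max\{a,0\}$, and $D>0$ is an upper bound on $\diam(\U)$.

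\medskip
\noindent\textbf{Organization.}
The method and its guarantees are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:limit} contains the example for DS-OGDA, and Section~\ref{sec:conc} lists open questions. The subproblem solver is in the Appendix.

\section{Main Results}\label{sec:main}
The only standing assumption on $f$ is smoothness.

\begin{assumption}\label{ass:smooth}
The function $f$ is continuously differentiable, and $\|G(\bu)-G(\bu')\|\le L\|\bu-\bu'\|$ for all $\bu,\bu'\in\U$.
\end{assumption}

\subsection{ADS}
A \emph{certified point} is a pair $(\bu,\g)$ with $\bu\in\U$ and $\g\in G(\bu)+N_\U(\bu)$. For weights $r_x,r_y>0$ and a center $\w=(\z,\bv)\in\U$, the doubly smoothed function is
\[
F_{\w}(\x,\y)=f(\x,\y)+\frac{r_x}2\|\x-\z\|^2-\frac{r_y}2\|\y-\bv\|^2 .
\]
The \emph{smoothed residual} of a certified point and its weighted norm are
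\[
\e=\g+\big(r_x(\x-\z),\,r_y(\y-\bv)\big),\qquad
\|\e\|_*^2=\frac{\|\e_x\|^2}{r_x}+\frac{\|\e_y\|^2}{r_y}.
\]

Each player also has a P\L{} estimate $\mu_i>0$ and a resolution $\sigma_i>0$. For a certified point $(\bu,\g)$ and a point $\bu'\in\U$, let $I_x=f(\x,\y)-f(\x',\y)$ and $I_y=f(\x,\y')-f(\x,\y)$ be the gains from deviating to $\bu'$. The hypotheses about player $i$ are checked by the tests
\begin{align}
I_i&\le\ip{\g_i}{\bu_i-\bu_i'}+\frac{r_i}4\|\bu_i-\bu_i'\|^2, \tag{CV$_i$}\\
I_i&\le\max\{\|\g_i\|,\sigma_i\}^2/\mu_i. \tag{PL$_i$}
\end{align}
To \emph{compare} two certified points is to run these tests for both players and in both orders. This takes $\mO(1)$ oracle calls. As soon as any test fails, the current round is abandoned and that one test is reported.

The method is given in Algorithms~\ref{alg:ads} and~\ref{alg:round}. The subroutine \textsc{Halve}, defined in Appendix~\ref{app:halve}, halves $\|\e\|_*$ unless one of its own comparisons fails. The input $L_0$ is an arbitrary positive number. Since $L$ may be enlarged, we assume $L_0\le L$ in the analysis.

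\begin{algorithm}[ht]
\caption{Adaptive Double Smoothing (ADS)}\label{alg:ads}
\begin{algorithmic}
\STATE Input: $\bar\bu\in\U$, $D$, and $L_0>0$.
\STATE Set the incumbent to $\bu=\proj_\U(\bar\bu-G(\bar\bu)/L_0)$, $\g=L_0(\bar\bu-\bu)+G(\bu)-G(\bar\bu)$.
\STATE Set $\epsilon_0=\|\g\|$, and stop if $\epsilon_0=0$.
\FOR{stage $k=1,2,\ldots$}
\STATE Set the target $\epsilon=2^{-k}\epsilon_0$, and set $\mu_x=\mu_y=L_0$ and $\hat\rho_x=\hat\rho_y=0$.
\REPEAT
\STATE Set $r_i=\max\{\mu_i,\hat\rho_i\}$ for $i\in\{x,y\}$, and run Algorithm~\ref{alg:round} from the incumbent.
\STATE If (CV$_i$) is reported, set $\hat\rho_i=2r_i$. If (PL$_i$) is reported, halve $\mu_i$.
\UNTIL{the round returns a certified point, which becomes the incumbent.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{One round, started from the incumbent $(\bu^0,\g^0)$}\label{alg:round}
\begin{algorithmic}
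\STATE If $\min\{r_x,r_y\}\le\epsilon/(2D)$, the round is \emph{passive} and the player with the smaller $r_i$ leads. Otherwise it is \emph{active} and the player with the smaller $\mu_i$ leads. Ties are broken arbitrarily.
\STATE Swap the players for this round, if necessary, so that $x$ leads.
\STATE Set $\sigma_x=\epsilon$. Set $\sigma_y=\epsilon$ if passive, and $\sigma_y=\epsilon\min\{1,\sqrt{\mu_y/(16r_x)}\}$ if active.
\STATE Set $\eta=\sigma_y^2/(100r_y)$, $\w^1=(\z^1,\bv^1)=\bu^0$, and $s_0=0$.
\FOR{$t=1,2,\ldots$}
\STATE Starting from $(\bu^{t-1},\g^{t-1})$, apply \textsc{Halve} with center $\w^t$ until $\|\e\|_*^2\le\eta$. Call the result $(\bu^t,\g^t)$.
\STATE Let $s_t\in\{s_{t-1},t-1\}$ minimize $c_t(s)=f(\bu^s)+\max\{\|\g^s_y\|,\sigma_y\}^2/\mu_y+\frac{r_x}2\|\x^s-\z^t\|^2$.
\STATE Compare $(\bu^t,\g^t)$ with $(\bu^s,\g^s)$ for $s\in\{0,\,t-1,\,s_t\}$.
\IF{$\|\g_y^t\|>\sigma_y$}
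\STATE $\w^{t+1}=(\z^t,\y^t)$ \hfill(follower move)
\ELSIF{$\|\g_x^t\|>\epsilon$}
\STATE $\w^{t+1}=(\x^t,\bv^t)$ \hfill(leader move)
\ELSE
\STATE Return $(\bu^t,\g^t)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\epsilon_0\le2LD$, every target satisfies $\epsilon\le LD$. A stage with target $\epsilon$ begins with $\|\g_x\|,\|\g_y\|\le2\epsilon$ and ends with $\|\g_x\|,\|\g_y\|\le\epsilon$.

\subsection{Convergence Results}
We use the stationarity measures of \citet{source}. Define the residuals and gaps
\begin{align*}
R_x(\bu)&=\dist(\bm0,\nabla_{\x}f(\bu)+N_\X(\x)), & \gamma_x(\bu)&=f(\bu)-\min_{\x'\in\X}f(\x',\y),\\
R_y(\bu)&=\dist(\bm0,-\nabla_{\y}f(\bu)+N_\Y(\y)), & \gamma_y(\bu)&=\max_{\y'\in\Y}f(\x,\y')-f(\bu).
\end{align*}

\begin{definition}[Stationarity measures]
A point $\bu\in\U$ is an $\epsilon$-game stationary point ($\epsilon$-GS) if $R_x(\bu),R_y(\bu)\le\epsilon$. It is an $\epsilon$-saddle point ($\epsilon$-SP) if $\gamma_x(\bu)+\gamma_y(\bu)\le\epsilon$.
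\end{definition}

Let $\Delta>0$ bound $\gamma_x$ and $\gamma_y$ on $\U$. Let $\rho_x,\rho_y\in[0,L]$ be any numbers such that $f(\cdot,\y)+\frac{\rho_x}2\|\cdot\|^2$ is convex on $\X$ and $-f(\x,\cdot)+\frac{\rho_y}2\|\cdot\|^2$ is convex on $\Y$, for all $(\x,\y)\in\U$. The choice $\rho_i=L$ is always valid. Weak convexity gives
\begin{equation}\label{eq:gap}
\gamma_i(\bu)\le R_i(\bu)D+\rho_iD^2/2 .
\end{equation}

\begin{definition}[Structure of a player]
Player $i$ is \emph{convex} if $\rho_i=0$ is valid. It is \emph{K\L{} with exponent $\theta\in(0,1]$} if there is $\tau>0$ such that $\tau\gamma_i(\bu)^\theta\le R_i(\bu)$ for all $\bu\in\U$.
\end{definition}

Thus player $y$ is convex when $f$ is concave in $\y$. These conditions cover Assumptions 2.2 and 2.3 of \citet{source}. Our main result is the following.

\begin{theorem}[Universal complexity of ADS]\label{thm:univ}
Run ADS with any $\bar\bu\in\U$ and $L_0>0$. Let $\mathcal N(\epsilon)$ be the number of oracle calls after which the incumbent is, and remains, an $\epsilon$-GS of Problem~\eqref{eq:prob}. As $\epsilon\to0$, the following hold, with constants that depend only on $L,L_0,D,\Delta,\tau,\theta$.
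\begin{enumerate}[label=(\roman*)]
\item {\rm(C-C)} If both players are convex, then $\mathcal N(\epsilon)=\mO(\epsilon^{-1})$.
\item {\rm(NC-C, C-NC)} If one player is convex, then $\mathcal N(\epsilon)=\mO(\epsilon^{-5/2})$.
\item {\rm(NC-K\L{}, K\L{}-NC)} If one player is K\L{} with exponent $\theta$, then $\mathcal N(\epsilon)=\mO(\epsilon^{-\max\{2,4\theta\}})$.
\item {\rm(C-K\L{}, K\L{}-C)} If one player is convex and the other is K\L{} with exponent $\theta$, then
\[
\mathcal N(\epsilon)=\mO\big(\epsilon^{-1/2-(2-1/\theta)_+}\log^2(1/\epsilon)\big).
\]
\item {\rm(No spurious stationary points)} If, for one player $i$, $R_i(\bu)=0$ implies $\gamma_i(\bu)=0$, then $\mathcal N(\epsilon)<\infty$.
\end{enumerate}
In cases (i) and (iv), the incumbent is then also an $\mO(\epsilon)$-SP.
\end{theorem}

All five statements come from one bound on the cost of a stage. It is expressed through P\L{} inequalities that are only required at the scale of the target.

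\begin{definition}[Admissible levels]\label{def:adm}
Fix $\epsilon>0$. Player $i$, with opponent $j$, is \emph{reliable at level $m_i$} if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\gamma_i(\bu)\le\max\Big\{\dfrac{R_i(\bu)^2}{m_i},\dfrac{\epsilon^2}{64(m_i+\rho_j)}\Big\}$ for all $\bu\in\U$;
\item $\max\{m_i,4\rho_i\}\le\epsilon/(2D)$.
\end{enumerate}
A pair $(m_x,m_y)\in(0,L_0]^2$ is \emph{$\epsilon$-admissible} if one player $j$ is reliable at level $m_j$, and the other player $i$ either is reliable at level $m_i$ or satisfies
\begin{enumerate}[label=(\alph*),start=3]
\item $m_i\le m_j$ and $\gamma_i(\bu)\le\max\{R_i(\bu),\epsilon\}^2/m_i$ for all $\bu\in\U$.
\end{enumerate}
\end{definition}

\begin{theorem}[Instance-dependent complexity]\label{thm:stage}
For every valid $(\rho_x,\rho_y)$ and every $\epsilon$-admissible $(m_x,m_y)$, the stage with target $\epsilon$ ends within
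\begin{equation}\label{eq:master}
\mO\left(\frac{L\sqrt{(m_x+\rho_x)(m_y+\rho_y)}}{m_xm_y}\,
\log^2\Big(2+\frac{m_x}{m_y+\rho_y}+\frac{m_y}{m_x+\rho_x}\Big)\right)
\end{equation}
oracle calls. The hidden constant is absolute.
\end{theorem}

\begin{corollary}[Explicit bounds]\label{cor}
Let $L_0=L$ and $\theta\in[1/2,1]$. Up to an absolute constant, the stage with target $\epsilon$ costs at most the following.
\begin{enumerate}[label=(\roman*)]
\item If player $y$ is convex:
\[
\frac{LD}\epsilon\Big(1+\frac{\rho_xD}\epsilon\Big)^{1/2}\Big(1+\frac{\min\{\rho_xD^2,\Delta\}}{\epsilon D}\Big).
\]
\item If player $y$ is K\L{} with exponent $\theta$:
\[
\frac{\sqrt{L(m+\rho_y)}}m\Big(\frac{L\Delta}{\epsilon^2}+\frac Lm\Big),
\qquad m=\min\Big\{L,\ \tau^2\Big(\frac{\epsilon^2}{128L}\Big)^{2\theta-1}\Big\}.
\]
\item If player $x$ is convex and player $y$ is K\L{} with exponent $\theta$:
\[
\frac L{m'}\sqrt{\frac{LD}\epsilon}\,\log^2\Big(2+\frac{LD}\epsilon\Big),
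\qquad m'=\min\big\{L,\ \tau^{1/\theta}(\epsilon/8)^{2-1/\theta}\big\}.
\]
\end{enumerate}
The same bounds hold with the players swapped. For $L_0<L$ they hold with an extra factor $(L/L_0)^2$.
\end{corollary}

\begin{remark}
Bound (i) keeps the C-C rate as long as $\rho_x\le\epsilon/D$. For $\rho_x=L$, its leading term is at most $L^{3/2}D^{1/2}\Delta\epsilon^{-5/2}$. This has the form of the optimal bound of \citet{pzl}, who use the sharper constants $\diam(\Y)$ and the initial value gap. For $\theta=1/2$, the leading term of (ii) is $\sqrt{L/m}\cdot L\Delta\epsilon^{-2}$ when $\rho_y\le m$, as for strongly concave duals \citep{lin}. It grows to the NC-P\L{} rate $(L/m)\cdot L\Delta\epsilon^{-2}$ of \citet{yang} only when $\rho_y$ is of order $L$.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}
Section~\ref{sec:round} bounds the cost of one round. That bound assumes no structure, because it uses only inequalities that the algorithm has tested. Section~\ref{sec:stage} uses the structure of $f$ to limit the failed tests, and Section~\ref{sec:univ} derives the rates.

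We first note that (CV$_i$) always holds when $r_i\ge2\rho_i$, by weak convexity and the definition of the normal cone. Hence, at all times,
\begin{equation}\label{eq:rhohat}
\hat\rho_i\le4\rho_i\qquad\text{and}\qquad r_i\le4L.
\end{equation}

\subsection{Proof for a Single Round}\label{sec:round}
A passed comparison shows that $F_{\w}$ behaves like a strongly convex-strongly concave function on the two points involved.

\begin{lemma}[Passed comparisons]\label{lem:cmp}
Suppose that $(\bu,\g)$ and $(\bu',\g')$ pass a comparison. Let $\w$ be any center, let $F=F_{\w}$, and let $\e,\e'$ be the smoothed residuals. Then
\begin{align}
F(\x',\y)&\ge F(\bu)+\ip{\e_x}{\x'-\x}+\tfrac{r_x}4\|\x'-\x\|^2\ge F(\bu)-\|\e_x\|^2/r_x,\label{eq:cx}\\
F(\x,\y')&\le F(\bu)-\ip{\e_y}{\y'-\y}-\tfrac{r_y}4\|\y'-\y\|^2\le F(\bu)+\|\e_y\|^2/r_y,\label{eq:cy}
\end{align}
and
\begin{equation}\label{eq:mono}
\ip{\e-\e'}{\bu-\bu'}\ge0,\qquad \|\g-\g'\|_*\le\|\e-\e'\|_* .
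\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:cx} and \eqref{eq:cy}, add the exact expansion of the quadratic term to (CV$_x$) or (CV$_y$), and then apply Young's inequality. Next, let $M=r_x\|\x-\x'\|^2+r_y\|\y-\y'\|^2$. The left sides of the four (CV) tests sum to zero, so $\ip{\g-\g'}{\bu-\bu'}\ge-M/2$. Now \eqref{eq:mono} follows from the identities
\begin{align*}
\ip{\e-\e'}{\bu-\bu'}&=\ip{\g-\g'}{\bu-\bu'}+M,\\
\|\e-\e'\|_*^2&=\|\g-\g'\|_*^2+2\ip{\g-\g'}{\bu-\bu'}+M.\qedhere
\end{align*}
\end{proof}

The next result is proved in the Appendix.

\begin{proposition}[Subproblem solver]\label{prop:halve}
Let $r_x,r_y\le4L$. Given a center and a certified point with smoothed residual $\e$, \textsc{Halve} stops within $\mO(L/\sqrt{r_xr_y})$ oracle calls. It either reports a failed test or returns a certified point whose smoothed residual $\e^+$ satisfies $\|\e^+\|_*\le\frac12\|\e\|_*$. It does not use $L$.
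\end{proposition}

\begin{proposition}[Cost of a round]\label{prop:round}
Every round ends, by returning a point or by reporting a failed test, within $\mO(S\log^2P)$ oracle calls, where
\[
S=\frac{L\sqrt{r_xr_y}}{\mu_x\mu_y},\qquad P=\max\Big\{16,\frac{\mu_x}{r_y},\frac{\mu_y}{r_x}\Big\}.
\]
\end{proposition}
\begin{proof}
We may assume that $x$ leads. Put
\[
\kappa_i=\frac{r_i}{\mu_i}\ge1,\quad \delta=\frac{\epsilon^2}{r_x},\quad \beta=\frac{\sigma_y^2}{r_y},\quad
Q=\max\Big\{16,\frac{\mu_y}{r_x}\Big\},\quad \Gamma=Q\kappa_y\beta .
\]
In an active round, $\mu_x\le\mu_y$ and $\kappa_y\beta=\delta/Q$, so $\Gamma=\delta$. In a passive round, $r_x\le r_y$ and $\Gamma=Q\epsilon^2/\mu_y$. In both cases,
\begin{equation}\label{eq:scales}
100\eta=\beta\le\delta\le\Gamma,\qquad \epsilon^2/\mu_y\le\kappa_x\Gamma .
\end{equation}

Let $T$ be any iteration that is started, so that all comparisons in iterations $1,\ldots,T-1$ were passed. We bound the cost of the first $T$ iterations independently of $T$. Write $F^t=F_{\w^t}$. For $0\le t<T$, let $A_t=\|\g^t_x\|^2/r_x$ and $B_t=\|\g_y^t\|^2/r_y$. For $1\le t<T$, let
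\[
p_t=F^t(\bu^t),\quad a_t=\tfrac{r_x}2\|\x^t-\z^t\|^2,\quad b_t=\tfrac{r_y}2\|\y^t-\bv^t\|^2,\quad C_t=c_t(s_t).
\]
Let $\e^t$ and $\tilde\e^t$ be the smoothed residuals of $(\bu^t,\g^t)$ for the centers $\w^t$ and $\w^{t+1}$, respectively. Since $\|\e^t\|_*^2\le\eta$,
\begin{equation}\label{eq:ab}
|\sqrt{2a_t}-\sqrt{A_t}|\le\sqrt\eta,\qquad |\sqrt{2b_t}-\sqrt{B_t}|\le\sqrt\eta .
\end{equation}
Moreover, $\tilde\e^0=\g^0$. After a leader move $\tilde\e^t=(\g_x^t,\e_y^t)$, and after a follower move $\tilde\e^t=(\e_x^t,\g_y^t)$.

\medskip\noindent\emph{Step 1: Bounds on the smoothed value.}
Let $1\le t<T$ and $s=s_t$. By \eqref{eq:cx} at $\bu^t$ and (PL$_y$) at $\bu^s$,
\begin{equation}\label{eq:ceil}
p_t\le F^t(\x^s,\y^t)+\eta\le f(\x^s,\y^t)+\tfrac{r_x}2\|\x^s-\z^t\|^2+\eta\le C_t+\eta .
\end{equation}
Hence the potential $H_t=C_t+\eta-p_t+\kappa_y\beta$ satisfies $H_t\ge\kappa_y\beta=\Gamma/Q$. For $0\le t\le T-2$, applying \eqref{eq:cy} at $\bu^{t+1}$ and then \eqref{eq:cx} at $\bu^t$ gives
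\begin{equation}\label{eq:low}
p_{t+1}\ge F^{t+1}(\x^{t+1},\y^t)-\eta\ge F^{t+1}(\bu^t)-\|\tilde\e^t_x\|^2/r_x-\eta .
\end{equation}
Suppose $T\ge2$. Since $\|\g^0_i\|\le2\epsilon$, we have $C_1\le f(\bu^0)+4\epsilon^2/\mu_y$ and $p_1\ge f(\bu^0)-4\delta-\eta$. By \eqref{eq:scales}, $H_1\le9\kappa_x\Gamma$.

\medskip\noindent\emph{Step 2: Leader moves.}
A passive round has no leader move, because there $\|\g^t_x\|\le r_xD+\sqrt{r_x\eta}<\epsilon$. Let $t<T$ be a leader move of an active round. Then $A_t>\delta\ge16\kappa_y\beta\ge1600\eta$ and $B_t\le\beta$. By \eqref{eq:ab}, $0.47A_t\le a_t\le0.53A_t$ and $b_t\le\beta$. With \eqref{eq:ceil}, this yields
\begin{equation}\label{eq:drop}
c_{t+1}(t)=f(\bu^t)+\kappa_y\beta=p_t-a_t+b_t+\kappa_y\beta\le p_t-0.34A_t\le C_t-A_t/3 .
\end{equation}
So a leader move lowers $C_t$ by at least $A_t/3$. A follower move does not raise $C_t$, because it leaves $\z^t$ unchanged. On the other hand, (PL$_y$) at $\bu^t$ and (PL$_x$) at $\bu^0$ give
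\[
c_{t+1}(t)\ge f(\x^t,\y^0)\ge f(\bu^0)-4\epsilon^2/\mu_x .
\]
Applying this at the last leader move before $T$, we obtain
\begin{equation}\label{eq:sumA}
\sum_{\text{leader moves }t<T}A_t\le3\Big(\frac{4\epsilon^2}{\mu_x}+\frac{4\epsilon^2}{\mu_y}\Big)\le24\kappa_x\Gamma .
\end{equation}
In particular, there are at most $24\kappa_x$ leader moves. If $t\le T-2$ is a leader move, then \eqref{eq:low} gives $p_{t+1}\ge p_t-a_t-A_t-\eta$. Together with \eqref{eq:drop}, this shows that $H_{t+1}\le2A_t$.

\medskip\noindent\emph{Step 3: Follower moves.}
Let $t\le T-2$ be a follower move. Then $B_t>\beta=100\eta$, so $b_t\ge0.4B_t$ by \eqref{eq:ab}. By \eqref{eq:low} and the choice of $s_{t+1}$,
\[
p_{t+1}\ge p_t+b_t-2\eta\ge p_t+B_t/3,\qquad C_{t+1}\le\min\{C_t,\ p_t+b_t+\kappa_yB_t\}.
\]
It follows that $H_{t+1}\le H_t-B_t/3$ and $H_{t+1}\le\kappa_yB_t+3\eta+\kappa_y\beta\le3\kappa_yB_t$. Therefore
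\[
H_t\ge\Big(1+\frac1{9\kappa_y}\Big)H_{t+1}.
\]

Split the follower moves in $\{1,\ldots,T-2\}$ into maximal blocks of consecutive indices. Consider a block whose potential starts at $H$. Within it $\sum B_t\le3H$. Since the potential stays at or above $\Gamma/Q$, its length is at most $10\kappa_y\log(QH/\Gamma)\le10\kappa_y(\log Q+H/\Gamma)$. Each block begins at $t=1$ or just after a leader move. By Steps 1 and 2, there are at most $25\kappa_x$ blocks, and their starting potentials sum to at most $57\kappa_x\Gamma$. Thus
\begin{equation}\label{eq:sumB}
T=\mO(\kappa_x\kappa_y\log Q),\qquad \sum_{\text{follower moves }t\le T-2}B_t\le171\kappa_x\Gamma .
\end{equation}

\medskip\noindent\emph{Step 4: Oracle calls.}
Let $E_t=\|\tilde\e^{t-1}\|_*^2$ be the squared residual at the start of iteration $t$. Then $E_1\le8\kappa_x\Gamma$ by \eqref{eq:scales}. Also, $E_{t+1}\le2A_t$ after a leader move, and $E_{t+1}\le B_t+\eta\le2B_t$ after a follower move.

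The bounds \eqref{eq:sumA} and \eqref{eq:sumB} cover every move except possibly a follower move at $t=T-1$. For that move, note that $B_{t-1}\le E_t$. Indeed, this is clear if $t=1$ or if $t-1$ is a follower move, and otherwise $B_{t-1}\le\beta<A_{t-1}\le E_t$. By \eqref{eq:mono}, $\|\g^t-\g^{t-1}\|_*\le\sqrt{E_t}+\sqrt\eta$. Hence $\sqrt{B_t}\le2\sqrt{E_t}+\sqrt\eta$, and so $E_T\le8E_{T-1}+3\eta$. Altogether,
\[
\sum_{t=1}^TE_t=\mO(\kappa_x\Gamma)=\mO(\kappa_x\kappa_yQ\eta).
\]
Iteration $t$ calls \textsc{Halve} at most $1+\log(1+E_t/\eta)\le1+\log Q+E_t/(Q\eta)$ times. The total number of these calls is therefore $\mO(\kappa_x\kappa_y\log^2Q)$. The comparisons of Algorithm~\ref{alg:round} add $\mO(T)$ oracle calls. The claim now follows from Proposition~\ref{prop:halve} and \eqref{eq:rhohat}, since $Q\le P$ and $\kappa_x\kappa_yL/\sqrt{r_xr_y}=S$.
\end{proof}

\subsection{Proof of the Instance-Dependent Bound}\label{sec:stage}
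The rule that selects the leader ensures that a player without structure stops being tested at a fine resolution.

\begin{lemma}[Lower bounds on the estimates]\label{lem:mu}
If $(m_x,m_y)$ is $\epsilon$-admissible, then $\mu_x\ge m_x/4$ and $\mu_y\ge m_y/4$ throughout the stage with target $\epsilon$.
\end{lemma}
\begin{proof}
In every test, $I_i\le\gamma_i(\bu)$ and $R_i(\bu)\le\|\g_i\|$. Suppose that player $i$, with opponent $j$, is reliable at level $m_i$. We show that (PL$_i$) cannot fail in a round with $\mu_i\le m_i$.

Under (a), it suffices to check that $\sigma_i^2/\mu_i\ge\epsilon^2/(64(m_i+\rho_j))$. This is clear if $\sigma_i=\epsilon$. Otherwise, $i$ is the follower in an active round, so $\mu_j\le\mu_i$ and $\sigma_i^2/\mu_i=\epsilon^2/(16r_j)$. By \eqref{eq:rhohat}, $r_j\le4(m_i+\rho_j)$, as required.

Under (b), \eqref{eq:rhohat} gives $r_i\le\epsilon/(2D)$. The round is therefore passive and $\sigma_i=\epsilon$. By \eqref{eq:gap},
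\[
\gamma_i\le R_iD+\epsilon D/16\le(2D/\epsilon)\max\{R_i,\epsilon\}^2\le\max\{R_i,\epsilon\}^2/\mu_i .
\]
Since $\mu_i$ starts at $L_0\ge m_i$, a reliable player thus always has $\mu_i\ge m_i/2$.

Now suppose that $j$ is reliable and $i$ satisfies (c). In a round with $\mu_i<m_i/2$, we have $\mu_i<m_j/2\le\mu_j$. Then either $i$ leads or the round is passive. In both cases $\sigma_i=\epsilon$, and (c) shows that (PL$_i$) cannot fail. Hence $\mu_i\ge m_i/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
Regard $S$ and $P$ as functions of $(\mu_x,\mu_y,\hat\rho_x,\hat\rho_y)$. For $s\ge1$, consider two operations: dividing one $\mu_i$ by $s$, and raising one $\hat\rho_i$ so that $r_i$ is multiplied by $s$. Each operation multiplies $S$ by at least $\sqrt s$ and divides $P$ by at most $s$. Thus neither decreases $S$ or $S^2P$, and every failed test multiplies $S$ by at least $\sqrt2$.

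Let $\bar S$ and $\bar P$ be the values at $\mu_i=m_i/4$ and $\hat\rho_i=4\rho_i$. By \eqref{eq:rhohat} and Lemma~\ref{lem:mu}, these parameters can be reached from those of any round by such operations. Hence every round has $\lambda:=\bar S/S\ge1$ and $P\le\lambda^2\bar P$. By Proposition~\ref{prop:round}, its cost is
\[
\mO\big(\lambda^{-1}\bar S\log^2(\lambda^2\bar P)\big)=\mO\big(\lambda^{-1/2}\bar S\log^2\bar P\big).
\]
Each failure divides $\lambda$ by at least $\sqrt2$. The stage therefore has finitely many rounds, and their total cost is $\mO(\bar S\log^2\bar P)$. This is \eqref{eq:master}, because $\max\{m_i/4,4\rho_i\}$ lies between $(m_i+\rho_i)/8$ and $4(m_i+\rho_i)$.
\end{proof}

\subsection{Proof of Universal Results}\label{sec:univ}
It remains to exhibit admissible levels in each class.

\begin{proof}[Proof of Corollary~\ref{cor}]
Recall that $\epsilon\le LD$.

(i) Let $\Delta_x=\min\{\rho_xD^2,\Delta\}$, so that $\gamma_x\le R_xD+\Delta_x$ by \eqref{eq:gap}. We use the moduli $\rho=\max\{\rho_x,\epsilon/D\}$ for $x$ and $0$ for $y$. The level $m_y=\epsilon/(2D)$ satisfies (b), and $m_x=\epsilon^2/(2\epsilon D+\Delta_x)$ satisfies (c). Since $m_x\le m_y\le\rho$, the logarithm in \eqref{eq:master} is bounded. The cost is $\mO(L\sqrt{\rho D/\epsilon}/m_x)$, as claimed.

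(ii) Take $\rho_x=L$ and $m_y=m$. If $\gamma_y>\epsilon^2/(64(m+L))$, then $\gamma_y>\epsilon^2/(128L)$, and so $R_y^2\ge\tau^2\gamma_y^{2\theta}\ge m\gamma_y$. This proves (a). The level $m_x=\min\{m,\epsilon^2/\Delta\}$ satisfies (c). Since $m_x\le m_y\le\rho_x$, the logarithm is again bounded, and \eqref{eq:master} gives the claim.

(iii) Take $\rho_x=0$ and $\rho_y=L$. The level $m_x=\epsilon/(2D)$ satisfies (b). With $R=\max\{R_y,\epsilon/8\}$, the K\L{} inequality gives $\gamma_y\le(R/\tau)^{1/\theta}\le R^2/m'$. Because $\rho_x=0$, this is (a) for $m_y=m'$. Substituting into \eqref{eq:master} gives the claim.

If $L_0<L$, multiply both levels by $L_0/L$. This preserves (a), (b), and (c), and it increases \eqref{eq:master} by a factor of at most $(L/L_0)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
After the two initial calls, only the stages with targets $\epsilon_k=2^{-k}\epsilon_0\in(\epsilon/2,LD]$ contribute to $\mathcal N(\epsilon)$. A player that is K\L{} with $\theta<1/2$ is also K\L{} with exponent $1/2$ and constant $\tau\Delta^{\theta-1/2}$, so we may assume $\theta\ge1/2$.

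By Corollary~\ref{cor}(i), stage $k$ costs $\mO(\epsilon_k^{-1})$ in case (i) and $\mO(\epsilon_k^{-5/2})$ in case (ii). In case (iii), $1/m=\mO(\epsilon_k^{2-4\theta})=\mO(\epsilon_k^{-2})$, so Corollary~\ref{cor}(ii) gives $\mO(\epsilon_k^{-4\theta})$. In case (iv), Corollary~\ref{cor}(iii) gives $\mO(\epsilon_k^{-5/2+1/\theta}\log^2(1/\epsilon))$. Each bound is geometric in $k$, and summing proves (i)--(iv).

At an $\epsilon$-GS, a convex player has $\gamma_i\le\epsilon D$ by \eqref{eq:gap}, and a K\L{} player has $\gamma_i\le(\epsilon/\tau)^{1/\theta}$. This proves the statement on saddle points.

For (v), let $i=y$ and fix a target $\epsilon$. The function $\gamma_y$ is continuous. The function $R_y$ is lower semicontinuous, since the normal cone has a closed graph. Hence $R_y\ge c$ for some $c>0$ on the compact set $\{\gamma_y\ge\epsilon^2/(128L)\}$. Then $m_y=\min\{L_0,c^2/\Delta\}$ satisfies (a), and $m_x=\min\{m_y,\epsilon^2/\Delta\}$ satisfies (c). By Theorem~\ref{thm:stage}, every stage is finite.
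\end{proof}

\section{Limitations of the Existing Universal Algorithm}\label{sec:limit}
ADS applies the same rules to both players, but it lets them move at different speeds. DS-OGDA instead seeks universality through equal speeds. With symmetric parameters $(r,\eta,\beta)$, it reads
\[
\bu^{t+1}=\proj_\U(\bu^t-2\eta G^t+\eta G^{t-1}),\qquad \w^{t+1}=\w^t+\beta(\bu^t-\w^t),
\]
where $G^t=G(\bu^t)+r(\bu^t-\w^t)$ and $\bu^{-1}=\w^{-1}=\w^0=\bu^0$. The proof of the universal theorem of \citet{source} takes its parameters from their Lemma 3.4. When their smoothness constant is $1$, these parameters satisfy
\begin{equation}\label{eq:par}
r\ge74,\qquad 0<\eta\le\frac1{8\sqrt5\,r},\qquad 0<\beta\le\frac\eta{7680\,r}.
\end{equation}
The following function is linear in $y$ and satisfies their smoothness assumption with constant $1$.

\begin{theorem}[Nonconvergence of symmetric DS-OGDA]\label{thm:counter}
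Let $f(x,y)=xy-x^2/2$ on $[-1,1]\times[-2,2]$, and let $\bu^0=(1,1)$. For all parameters satisfying \eqref{eq:par}, no iterate of DS-OGDA is a $\frac16$-GS.
\end{theorem}
\begin{proof}
Here $G(\bu)=J\bu=(y-x,-x)$ with $\|J\|\le2$. Also, $\|J\bu\|\le4$ on $\U$, and $\diam(\U)\le5$.

\emph{Stationary points.} If $y=2$, then $R_x\ge1$ unless $x=-1$, in which case $R_y=1$. The case $y=-2$ is symmetric. So a $\frac16$-GS has $|y|<2$, hence $|x|\le\frac16$, and hence $|y-x|\le\frac16$. Its norm is at most $\sqrt5/6<0.38$.

\emph{Tracking.} For $\w\in\U$, let $\pi(\w)$ be the fixed point of the contraction $\bu\mapsto\proj_\U(\w-J\bu/r)$. The map $\pi$ is $2$-Lipschitz, and $\|\pi(\w)-\w\|\le4/r$. With $h=\eta r\le0.06$, the point $\pi=\pi(\w)$ also satisfies $\pi=\proj_\U(\pi+h(\w-\pi)-\eta J\pi)$. Let $d_t=\|\bu^t-\pi(\w^t)\|$. Since $\|\w^{t+1}-\w^t\|\le5\beta$, nonexpansiveness of the projection gives
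\begin{align*}
d_{t+1}&\le(1-2h+4\eta)d_t+(h+2\eta)(d_{t-1}+10\beta)+5h\beta+10\beta\\
&\le(1-0.9h)\max\{d_t,d_{t-1}\}+12\beta .
\end{align*}
By induction, $d_t\le(4/r)(1-0.9h)^{t/2}+14\beta/h$. Since $\beta/h\le1/(7680r^2)$, we get $\|\bu^t-\w^t\|\le9/r<1/8$ for all $t\ge0$. We also get $rd_t\le0.02$ for $t\ge t_0:=\lceil12/h\rceil$.

\emph{Repulsion.} Let $V(x,y)=x^2-xy+y^2$. Then
\[
\tfrac12\|\w\|^2\le V(\w)\le\tfrac32\|\w\|^2,\qquad\|\nabla V(\w)\|\le3\|\w\|,\qquad\ip{\nabla V(\w)}{-J\w}=V(\w).
\]
We claim that $V(\w^t)\ge0.49$ for all $t$. One step changes $V(\w^t)$ by at most $35\beta$, and $35\beta t_0<0.01$. As $V(\w^0)=1$, it suffices to show that $V$ does not decrease at a step with $t\ge t_0$ and $V(\w^t)\in[0.49,0.5]$.

At such a step, $\|\w^t\|\le1$ and both coordinates of $\w^t$ are at most $0.82$ in absolute value. The projection defining $\pi(\w^t)$ is therefore inactive. It follows that $r(\bu^t-\w^t)=-J\w^t+\bxi$ with $\|\bxi\|\le0.02+8/r\le0.13$. By convexity of $V$,
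\[
V(\w^{t+1})\ge V(\w^t)+\frac\beta r\big(V(\w^t)-0.39\big)\ge V(\w^t).
\]
This proves the claim. Hence $\|\w^t\|\ge0.57$ and $\|\bu^t\|\ge0.44$ for all $t$.
\end{proof}

\begin{remark}
Thus Theorem 2.1(i) of \citet{source} does not hold for the parameters used in its proof. The constant in their primal-dual error bound grows like $1/\beta_{\y}$. Their one-sided analysis therefore needs the ratio $\beta_{\x}/\beta_{\y}$ to be small, and this is lost when $\beta_{\x}=\beta_{\y}$. The example does not concern their results for class-specific parameters.
\end{remark}

\section{Conclusion}\label{sec:conc}
Testing each player's curvature and gradient dominance along the way lets one method reach the best known rates on the C-C, NC-C, C-NC, NC-K\L{}, and K\L{}-NC classes. The same mechanism gives faster rates when a convex player faces a K\L{} player, or when the nonconvexity is mild. We leave open whether the exponent $5/2-1/\theta$ is optimal, and whether a single-loop method can satisfy Theorem~\ref{thm:univ}.

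\appendix
\section*{Appendix}
We now construct \textsc{Halve}. Placing an anchored method inside an accelerated proximal loop is due to \citet{kovalev}, and relative-error proximal acceleration is due to \citet{ms}; see also \citet{ke}. The inner method is a projected form of the fast extragradient method \citep{yoon,leekim,cai}. The outer momentum follows the gradient-norm methods of \citet{kim} and \citet{lpr}. We give full proofs because the subproblem need not be convex-concave, so only tested inequalities may be used.

Fix the center $\w$ and write $F=F_{\w}$. After swapping the players if necessary, $r_x\ge r_y$. Divide $f$, $\g$, $r_i$, $\mu_i$, and $\sigma_i$ by $r_x$, which leaves all tests unchanged. We may then assume that $r_x=1$, that $r_y=\nu\le1$, and that $G$ is $\ell$-Lipschitz, where $\ell\ge1/4$ is the original ratio $L/r_x$.

\section{An Inexact Proximal Step}
\begin{lemma}\label{lem:prox}
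Let $\bc\in\R^{n+d}$. The procedure below does not use $\ell$. Within $\mO(\ell)$ oracle calls, it either reports a failed test or finds a certified point whose smoothed residual satisfies
\begin{equation}\label{eq:rel}
\|\e+(\bm0,\y-\bc_y)\|\le\tfrac1{20}\|\bu-\bc\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal T(\bu)=G(\bu)+(\x-\z,\ \nu(\y-\bv)+\y-\bc_y)$, which is $(\ell+2)$-Lipschitz on $\U$. For $K=40,80,160,\ldots$, set $\lambda=40/K$, $\bu_0=\bc$, and $\h_0=\bm0$. For $k=0,\ldots,K-1$, compute
\begin{align*}
\bar\bu_k&=\frac{k\bu_k+\bc}{k+1}, &
\tilde\bu_k&=\proj_\U\Big(\bar\bu_k-\frac{\lambda k}{k+1}\h_k\Big),\\
\bu_{k+1}&=\proj_\U(\bar\bu_k-\lambda\mathcal T(\tilde\bu_k)), &
\h_{k+1}&=\q_k-\mathcal T(\tilde\bu_k)+\mathcal T(\bu_{k+1}),
\end{align*}
where $\q_k=(\bar\bu_k-\bu_{k+1})/\lambda$. For $k\ge1$ we have $\h_k-\mathcal T(\bu_k)\in N_\U(\bu_k)$. Thus $\g_k=\h_k-\mathcal T(\bu_k)+G(\bu_k)$ certifies $\bu_k$, and $\h_k=\e_k+(\bm0,\y_k-\bc_y)$. Compare consecutive certified points, and stop at the first $K$ for which $\bu_K$ satisfies \eqref{eq:rel}.

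It suffices to show that a run with $K\ge40(\ell+2)$ and no failed test satisfies \eqref{eq:rel}. By \eqref{eq:mono}, $\ip{\h_{k+1}-\h_k}{\bu_{k+1}-\bu_k}\ge0$ for $k\ge1$. Since $\lambda(\ell+2)\le1$ and $\bu_{k+1}\in\U$, nonexpansiveness of the projection gives
\[
\|\h_{k+1}-\q_k\|\le\lambda^{-1}\|\bu_{k+1}-\tilde\bu_k\|\le\big\|\q_k-\tfrac k{k+1}\h_k\big\| .
\]
Let $V_k=\frac\lambda2k^2\|\h_k\|^2+k\ip{\h_k}{\bu_k-\bc}$. The definition of $\q_k$ yields
\begin{align*}
k(\bu_{k+1}-\bu_k)&=\bc-\bu_{k+1}-(k+1)\lambda\q_k,\\
(k+1)(\bu_{k+1}-\bu_k)&=\bc-\bu_k-(k+1)\lambda\q_k .
\end{align*}
Pairing the first identity with $(k+1)\h_{k+1}$ and the second with $k\h_k$, we find
\begin{multline*}
V_{k+1}-V_k+k(k+1)\ip{\h_{k+1}-\h_k}{\bu_{k+1}-\bu_k}\\
=\frac{\lambda(k+1)^2}2\Big(\|\h_{k+1}-\q_k\|^2-\big\|\q_k-\tfrac k{k+1}\h_k\big\|^2\Big)\le0 .
\end{multline*}
Hence $V_K\le V_0=0$. By the Cauchy-Schwarz inequality, $\|\h_K\|\le\frac2{\lambda K}\|\bu_K-\bc\|$, which is \eqref{eq:rel}.
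\end{proof}

\section{Proof of Proposition~\ref{prop:halve}}\label{app:halve}
\noindent\textbf{The subroutine \textsc{Halve}.}
Let $(\bu_0,\g_0)$ be the input, and write smoothed residuals as $\e_k=(\bxi_k,\bze_k)$. Set
\[
N=\lceil32/\sqrt\nu\,\rceil,\qquad \vartheta_N=\tfrac12,\qquad \vartheta_{k-1}=\vartheta_k\sqrt{1-\vartheta_k}\quad(k=N,\ldots,1).
\]
Start with $\hat\y_0=\y_0$ and $\bd_0=\bm0$. For $k=1,\ldots,N$, do the following.
\begin{enumerate}[label=(\arabic*)]
\item Set $\bc_k=\hat\y_{k-1}+(1-\vartheta_k)^{3/2}\bd_{k-1}$.
\item Obtain $(\bu_k,\g_k)$ from Lemma~\ref{lem:prox} with $\bc=(\x_{k-1},\bc_k)$.
\item Set $\hat\y_k=\bc_k-\bze_k$ and $\bd_k=\hat\y_k-\hat\y_{k-1}$.
\end{enumerate}
Finally, for $0\le k<N$, compare the $k$th certified point with the $(k+1)$st and with the $N$th. Return $(\bu_N,\g_N)$.

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
The cost is $\mO(N\ell)$, which is $\mO(L/\sqrt{r_xr_y})$ in the original scale. Assume that no test fails. Let $\Theta_k=\vartheta_k^2$ and $\alpha_k=\vartheta_k^3$. For $k\ge1$,
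\[
\Theta_k-\Theta_{k-1}=\alpha_k,\qquad \Theta_{k-1}\ge\Theta_k/2,\qquad (1-\vartheta_k)^{3/2}=\alpha_{k-1}/\alpha_k .
\]
Also $1/\vartheta_{k-1}\ge1/\vartheta_k+1/2$, so $\Theta_0\le4/N^2$.

Let $\bde_k=\y_k-\hat\y_k$, so that $\bde_0=\bm0$ and $\y_k-\bc_k=\bde_k-\bze_k$ for $k\ge1$. With sums over $k=1,\ldots,N$, define
\[
Z=\sum\Theta_k\|\bze_k\|^2,\quad X=\sum\Theta_k\|\x_k-\x_{k-1}\|^2,\quad E=\sum\Theta_k(\|\bxi_k\|^2+\|\bde_k\|^2).
\]
Squaring \eqref{eq:rel} and summing gives $400E\le X+2Z+2E$, that is,
\begin{equation}\label{eq:E}
398E\le X+2Z .
\end{equation}

\emph{Tested inequalities.} Write $F_k=F(\bu_k)$. For a compared pair $j,k$, bound $F(\x_k,\y_j)$ from below by \eqref{eq:cx} and from above by \eqref{eq:cy}. This gives
\[
F_j-F_k\le\ip{\bze_k}{\y_k-\y_j}-\tfrac\nu4\|\y_k-\y_j\|^2-\ip{\bxi_j}{\x_k-\x_j}-\tfrac14\|\x_k-\x_j\|^2 .
\]
By Young's inequality, for $1\le k\le N$,
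\begin{align*}
F_{k-1}-F_k&\le\ip{\bze_k}{\y_k-\y_{k-1}}+2\|\bxi_{k-1}\|^2-\tfrac18\|\x_k-\x_{k-1}\|^2,\\
F_N-F_k&\le\ip{\bze_k}{\y_k-\y_N}+\|\bxi_N\|^2,\\
F_N-F_0&\le\|\bze_0\|^2/\nu+\|\bxi_N\|^2 .
\end{align*}
Sum the first two over $k$ with weights $\Theta_{k-1}$ and $\alpha_k$, and add the third with weight $\Theta_0$. The function values cancel. Substituting $\y_k=\hat\y_k+\bde_k$, we obtain
\begin{equation}\label{eq:sum}
0\le M_1+M_2-X/16+2E+2\Theta_0\|\e_0\|_*^2,
\end{equation}
where
\begin{align*}
M_1&=\sum\big(\Theta_{k-1}\ip{\bze_k}{\bd_k}+\alpha_k\ip{\bze_k}{\hat\y_k-\hat\y_N}\big),\\
M_2&=\sum\ip{\bze_k}{\Theta_k\bde_k-\Theta_{k-1}\bde_{k-1}-\alpha_k\bde_N}.
\end{align*}

\emph{The error term.} By the Cauchy-Schwarz inequality, each of the three parts of $M_2$ is at most $\sqrt{ZE}$. For the third part we use $\alpha_k\le\Theta_k$ and $\sum\alpha_k\le\Theta_N$. Hence $M_2\le Z/4+9E$.

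\emph{The main term.} The update reads $\alpha_k(\bd_k+\bze_k)=\alpha_{k-1}\bd_{k-1}$, so $\sum_{j=1}^k\alpha_j\bze_j=-\alpha_k\bd_k$. Summation by parts gives
\[
\sum\alpha_k\ip{\bze_k}{\hat\y_k-\hat\y_N}=\sum\alpha_{k-1}\ip{\bd_{k-1}}{\bd_k}=\sum\alpha_k\ip{\bd_k+\bze_k}{\bd_k}.
\]
Therefore $M_1=\sum(\Theta_k\ip{\bze_k}{\bd_k}+\alpha_k\|\bd_k\|^2)$. Since
\[
2\ip{\bze_k}{\bd_k}=(1-\vartheta_k)^3\|\bd_{k-1}\|^2-\|\bd_k\|^2-\|\bze_k\|^2,
\]
we get
\[
2M_1=-Z+\sum\big(\Theta_{k-1}(1-\vartheta_k)^2\|\bd_{k-1}\|^2-\Theta_k(1-2\vartheta_k)\|\bd_k\|^2\big).
\]
From $\vartheta_{k-1}\le\vartheta_k(1-\vartheta_k/2)$ we have $(1-\vartheta_k)^2\le1-2\vartheta_{k-1}$. The last sum is thus bounded by a telescoping sum, which vanishes because $\bd_0=\bm0$ and $\vartheta_N=1/2$. So $M_1\le-Z/2$.

\emph{Conclusion.} Inequality \eqref{eq:sum} now gives $Z/4+X/16\le11E+2\Theta_0\|\e_0\|_*^2$. By \eqref{eq:E}, $Z/8+X/16\ge24E$, and hence $Z+E\le16\Theta_0\|\e_0\|_*^2$. Since $\Theta_N=1/4$,
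\[
\|\e_N\|_*^2\le\frac{\|\e_N\|^2}\nu\le\frac{4(Z+E)}\nu\le\frac{256}{\nu N^2}\|\e_0\|_*^2\le\frac14\|\e_0\|_*^2 .\qedhere
\]
\end{proof}

\end{document}
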